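# Inferring Symmetries in Particle Physics: What Selection Rules Can and Cannot Say

Claude

*Autonomous unpublished manuscript*

## Abstract

Physicists explain the absence of a reaction by positing a symmetry that forbids it. This paper determines exactly which patterns of allowed and forbidden reactions can be explained in this way. I consider finitely many particle species, each assigned an irreducible representation of a compact group. A reaction is allowed when its tensor product contains an invariant. I show that a set of reactions arises in this way if and only if it is closed under the formation of loop-free diagrams and contains a positive multiple of every reaction that conserves its additive quantities. A product of copies of U(1) with a finite group always suffices.

It follows that observed reactions entail a further reaction under every such symmetry just in case it is a loop-free composite of them, and that a strictest symmetry theory for given data need not exist. It also follows that the tree-level selection rule of any finite commutative fusion algebra is, for all numbers of particles at once, the selection rule of an ordinary finite group acting on multiplets.

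## 1 The Scope of a Form of Explanation

A scientist who commits herself to theories of a certain form makes an empirical bet. To assess the bet we need to know which phenomena such theories can describe. Schulte ([2000]) settled this question for additive conservation laws in particle physics. These laws describe the sets of reactions that are closed under linear combinations. With undetected particles, they describe the sets closed under integral linear combinations. From these two facts he derived what a theorist may infer from her data, and when she has to posit hidden entities.

Additive laws, however, express only commutative symmetries. Physicists also use isospin, flavour groups and many finite non-abelian groups, and they are prepared to introduce new ones. So the bet that they actually make is that *some* symmetry accounts for the reactions that fail to occur. What does this bet exclude? Which predictions can be drawn from the data before we know the group?

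For a given group, representation theory computes the allowed reactions. Our problem runs the other way, and it ranges over all compact groups. It has a simple answer. If two reactions are allowed, so is the reaction obtained by joining them along one line. I show that this principle, three trivial ones, and one condition on additive quantities are *all* that symmetry implies (Theorem 1).

The closest earlier work is of two kinds. For additive laws there are Schulte's characterizations, which build on the vector representation of Valdés-Pérez and Erdmann ([1994]) and were made algorithmic in Schulte ([2009]). Beyond additive laws, Kaidi, Tachikawa and Zhang ([2024]) introduced 'non-invertible' selection rules governed by fusion algebras. They proved that these rules, which include those of group representations, are preserved by loop-free diagrams. Suzuki and Xu ([2025]) use this closure property as a necessary condition on patterns of couplings. What I add is the converse, which as far as I know is new. The reconstruction theorem of Doplicher and Roberts ([1989]) also produces a compact group, but it starts from an entire symmetric tensor category. I start from nothing more than a classification of reactions as possible or impossible.

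The construction uses two familiar devices. One is to assign a particle an orbit of abelian charges under a group of automorphisms, as in 'discrete gauging' (Dong *et al.* [2026]; Ohki and Uemura [2026]). The other is to couple probability distributions so that their sum is constant, known as joint mixability (Wang and Wang [2016]).

## 2 Reactions and Symmetry Theories

Let $P$ be a finite set of particle species. Each $p\in P$ has an antiparticle $\bar p\in P$, possibly $p$ itself, and $\bar{\bar p}=p$. I record a process by moving its products to the side of the reagents as antiparticles. Thus $p+p\to p+p+\pi$ is recorded as $2p+2\bar p+\bar\pi$. A **reaction** is then an element $a$ of $\mathbb N^P$, where $\mathbb N=\{0,1,\dots\}$. Its **legs** are its particles, counted with multiplicity, and $|a|$ is their number. Its **conjugate** $\bar a$ results from replacing each leg by its antiparticle. I do *not* cancel a particle against its antiparticle. Cancellation is harmless for additive laws, but in general it loses information.

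A **symmetry theory** consists of a compact group $G$ and, for each $p$, an irreducible continuous complex representation $V_p$, with $V_{\bar p}$ dual to $V_p$. If $\dim V_p>1$, then $p$ is a **multiplet**, whose components the data do not distinguish. The theory **allows** $a$ if

$$V^a=\bigotimes_{p\in P}V_p^{\otimes a_p}$$

contains a nonzero $G$-invariant vector. Its **content** is the set of reactions that it allows.

This model concerns selection rules only. It says nothing about rates, and it leaves kinematics and statistics to background knowledge.

## 3 The Empirical Content of Symmetry Theories

Say that a set $S$ of reactions is **tree-closed** if it satisfies the following conditions.

* **(C1)** $S$ contains $0$ and every pair $p+\bar p$. If $a\in S$, then $\bar a\in S$.
* **(C2)** If $a,b\in S$, then $a+b\in S$.
* **(C3)** If $a,b$ are reactions with $a+p\in S$ and $b+\bar p\in S$, then $a+b\in S$.

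Condition (C2) places two processes side by side, and (C3) joins them along one line. Let $T(E)$ be the least tree-closed set containing $E$. Its members are the lists of external legs of loop-free diagrams, connected or not, whose vertices are members of $E$ or their conjugates. A free line counts as a diagram.

A reaction is **neutral** for $S$ if it lies in the linear span of $S$ in $\mathbb Q^P$. Equivalently, it conserves every additive quantity that all members of $S$ conserve. The number of independent such quantities is $r=|P|-\dim\operatorname{span}S$. The last condition is this.

* **(C4)** If $a$ is neutral for $S$, then $ma\in S$ for some integer $m\ge1$.

Finally, say that $p$ is **invertible** in $S$ if $a+p+\bar p\in S$ implies $a\in S$ for every reaction $a$. In pictures, closing a loop of $p$ never leads out of $S$.

**Theorem 1** *Let $S\subseteq\mathbb N^P$.*

1. *$S$ is the content of a symmetry theory if and only if it is tree-closed and satisfies (C4).*
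2. *In that case the group can be taken to be $\mathrm U(1)^r\times(C\wr\mathfrak S_N)$, for some finite abelian group $C$ and symmetric group $\mathfrak S_N$, with $V_p$ one-dimensional exactly when $p$ is invertible in $S$.*
3. *$S$ is the content of a symmetry theory with a finite group if and only if it is tree-closed and contains a positive multiple of every particle.*

Here $C\wr\mathfrak S_N=C^N\rtimes\mathfrak S_N$ is the wreath product. The proof is in Section 7.

Part 2 shows that for finitely many species, continuous non-abelian groups add no expressive power. Any selection rule derived from SU(2) or SU(3) can be derived from additive quantities and a finite group. This equivalence covers all reactions, however many legs they have.

Part 2 also says exactly when a theorist must posit hidden structure. A particle with a one-dimensional representation is clearly invertible. So a non-invertible particle is a multiplet in *every* adequate symmetry theory, and there is a single adequate theory in which no other particle is. If all particles are invertible, then $S$ consists of the reactions in its own integral span, and we are back at the sets that Schulte described.

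Why should sufficiency be difficult? On an infinite tree-shaped diagram we can assign charges so freely that only the intended sums vanish. But a multiplet has finitely many components, so the diagram has to be closed up, and closing it creates new relations. The idea of the proof is to let the charges decay along the tree until they are small enough to be absorbed by noise. The noise is correlated with a theory that is already correct for shorter reactions, and this prevents it from allowing anything unintended of the next length.

## 4 What Observed Reactions Entail

Suppose that a theorist assumes only that some symmetry theory is empirically adequate. Having observed the reactions in $E$, she can infer that those in $T(E)$ are allowed. She can infer nothing more.

**Theorem 2** *For every set $E$ of reactions and every $k$, there is a symmetry theory with a finite group whose content includes $T(E)$ and agrees with $T(E)$ on all reactions with at most $k$ legs. Hence a reaction is allowed by every symmetry theory that allows $E$ if and only if it belongs to $T(E)$.*

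This gives an exact test for the symmetry hypothesis. A finite list of occurring and excluded reactions has a symmetry explanation just in case no excluded reaction is a loop-free composite of the occurring ones. If it has one, it has one with a finite group.

Schulte's method for additive laws always selects the closest fit, the theory that allows the data and as little else as possible. For general symmetries this advice cannot always be followed. By Theorem 2, a least content containing $E$ would have to be $T(E)$. So Theorem 1 yields:

**Corollary 3** *Among the contents of symmetry theories that include $E$, there is a least one if and only if $T(E)$ satisfies (C4).*

To illustrate, consider a toy world in which $p\ne\bar p$ and the only observation is $p+p\to p+p+\pi$. Additive laws must give $\pi$ the value zero, so they allow $p\to p+\pi$ as well.

If $\pi=\bar\pi$, then $T(E)$ consists of the reactions with $a_p=a_{\bar p}$ in which either $a_\pi$ is even or $a_p\ge2$. This set satisfies (C4), and it excludes $p\to p+\pi$. It is the content of $\mathrm U(1)\times\mathfrak S_4$, with $p$ the standard three-dimensional representation of charge 1 and $\pi$ the sign representation of charge 0.

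If instead $\pi\ne\bar\pi$, there is no closest fit. The reactions with $a_p=a_{\bar p}$ in which either $a_\pi=a_{\bar\pi}$ or $a_p\ge1$ form a tree-closed set containing $E$. So $T(E)$ contains no positive multiple of $\pi$, although $\pi$ is neutral. Every symmetry theory that fits the observation allows *some* positive number of these particles to vanish together, but no particular number is forced.

## 5 Hidden Particles and Selection Rules Without Groups

One might hope to enlarge the scope of symmetry theories by adding undetected species, as one can for additive laws. Let $P'\supseteq P$ be a finite set of species closed under antiparticles. The **visible content** of a theory on $P'$ is obtained by deleting all legs outside $P$ from its allowed reactions. Thus undetected particles may occur among both reagents and products.

**Corollary 4** *The visible content of a symmetry theory on $P'$ is the content of a symmetry theory on $P$.*

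So an undetected species can always be traded for a change of group and of multiplets. The need for hidden species that Schulte found is relative to the restriction to additive laws.

A more radical proposal is to give up groups. By a **fusion algebra** I mean a commutative associative real algebra with a finite basis that contains the unit $e$, such that:

* products of basis elements have nonnegative coefficients;
* an involution $x\mapsto\bar x$ of the basis extends to an automorphism;
* $e\prec xy$ if and only if $y=\bar x$.

Here $z\prec f$ means that $z$ has a positive coefficient in $f$. The associated selection rule allows $x_1+\dots+x_n$ at tree level when $e\prec x_1\cdots x_n$ (Kaidi *et al.* [2024]). Examples include the conjugacy classes of a finite group and the fusion rules of rational conformal field theories.

**Corollary 5** *For every fusion algebra there are a finite group $\Gamma$ and pairwise inequivalent irreducible representations $V_x$, one for each basis element, such that for all $n$ and all $x_1,\dots,x_n$,*

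$$e\prec x_1\cdots x_n\iff (V_{x_1}\otimes\dots\otimes V_{x_n})^\Gamma\ne0 .$$

*In particular, $z\prec xy$ if and only if $V_z$ occurs in $V_x\otimes V_y$.*

Special cases were known. For example, the $\mathbb Z_2$-gauging of $\mathbb Z_N$ has the rules of a dihedral group (Ohki and Uemura [2026]). For general fusion algebras, Xu ([2026]) gives a description by an abelian group that is explicitly broken. The group in Corollary 5 is unbroken.

There is no conflict with the observation that fusion rules are violated by loops. We have replaced fields by multiplets, and a loop diagram for a forbidden reaction now vanishes when summed over their components. The corollary does not match multiplicities, and $V_x\otimes V_y$ may contain representations outside the list. It shows that the tree-level pattern of allowed reactions cannot by itself be evidence that no group is at work. Such evidence has to come from other facts, such as rates, loop effects, or the number of states.

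## 6 Conclusion

The hypothesis that some compact symmetry governs the reactions among finitely many species has an exact empirical content, given by (C1)–(C4). The reactions that it allows us to infer from observed ones are their loop-free composites. Neither undetected species nor the tree-level rules of finite commutative fusion algebras go beyond it.

The groups that I construct are very large, and I make no claim that they are physically plausible. This indicates where the further predictive power of symmetry in practice comes from: from assuming that the group is of a special kind, or that the multiplets are small. It remains open which sets of reactions arise from connected groups, and how small the multiplets can be made.

## 7 Proofs

### Necessity of the conditions

Let $S$ be the content of $(G,V)$. Conditions (C1) and (C2) are immediate. If $a+p$ and $b+\bar p$ are allowed, then irreducibility gives $V_p^*\subseteq V^a$ and $V_p\subseteq V^b$. So $V^{a+b}$ has an invariant, which proves (C3).

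For (C4), replace $G$ by its image on $\bigoplus V_p$, a compact Lie group. Let $Z$ be the identity component of its centre. By Schur's lemma, $Z$ acts on each $V^a$ by a character, which is trivial for $a\in S$. The character group of a torus is torsion-free, so the character is trivial for every neutral $a$.

Let $a$ be neutral and $d=\prod_p\dim V_p$. Then $V^{da}$ contains the one-dimensional representation

$$\chi=\prod_p(\det V_p)^{a_pd/\dim V_p},$$

which is therefore trivial on $Z$. The Lie algebra of $G$ is the sum of that of $Z$ and the span of the vectors $\mathrm{Ad}(g)X-X$. The differential of $\chi$ vanishes on both. So $\chi$ has finite order $l$, and $lda\in S$.

If $G$ is finite, then $\det V_p$ has finite order, so $S$ contains a positive multiple of each $p$.

### Two lemmas

**Lemma 6** *Let $S$ satisfy (C1)–(C4), and let $M$ be its set of neutral reactions. Then $S$ is finitely generated under addition. Moreover $M\setminus S$ is a finite union of sets $w+U$, where each $U$ is the monoid generated by a finite subset of $S$.*

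**Proof.** By Gordan's lemma, $M$ has finitely many generators $g_1,\dots,g_t$. Choose $m\ge1$ such that all $v_i=mg_i$ lie in $S$. Then $M$ is a finite union of sets $w+\sum_i\mathbb Nv_i$.

For each such $w$, the set of $n\in\mathbb N^t$ with $w+\sum n_iv_i\in S$ is closed upwards. By Dickson's lemma it has finitely many minimal elements, so $S$ is finitely generated. If $b$ bounds the coordinates of these minimal elements, then membership depends only on the numbers $\min(n_i,b)$. This gives the required description of the complement. $\square$

A **model** $\mu$ consists of a finitely generated abelian group $A$ and, for each $p$, a finitely supported probability measure $\mu_p$ on $A$ with rational weights. It **allows** $p_1+\dots+p_l$ if there is a **coupling**, that is, a probability measure on the zero-sum tuples in $A^l$ with marginals $\mu_{p_1},\dots,\mu_{p_l}$. The allowed reactions are closed under addition. Couplings are the solutions of a rational linear program, so they can be chosen rational.

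A model is **homogeneous** if a finite group $F$ acts on $A$ by automorphisms and each $\mu_p$ is uniform on an orbit $O_p$. Averaging over $F$ shows that such a model allows $p_1+\dots+p_l$ just in case $0\in O_{p_1}+\dots+O_{p_l}$. If it allows $p+\bar p$, then $O_{\bar p}=-O_p$.

**Lemma 7**

1. *Suppose that a model $\mu$ on $A$ allows every member of a finitely generated monoid $S$. Then for some $N$ there is a homogeneous model on $A^N$, with $F=\mathfrak S_N$, that allows $S$ and allows only reactions that $\mu$ allows. If $\mu_p$ is a point mass, then $O_p$ is a single point.*
2. *Suppose that a homogeneous model on a finite group $A$ allows all pairs $p+\bar p$. Then the reactions that it allows form the content of a symmetry theory with group $\hat A\rtimes F$ and $\dim V_p=|O_p|$.*

**Proof.** Part 1. Choose a rational coupling for each generator of $S$. Let $N$ be a common denominator for these couplings and for the $\mu_p$. Let $O_p$ be the set of sequences in $A^N$ with empirical distribution $\mu_p$. List $N$ zero-sum tuples with the frequencies given by a chosen coupling. This yields members of the relevant orbits that sum to zero. Conversely, if members of the orbits sum to zero, their joint empirical distribution is a coupling.

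Part 2. Give $V_p$ a basis indexed by $O_p$. Let $\chi\in\hat A$ multiply the basis vector $y$ by $\chi(y)$, and let $F$ permute the basis. The basis vectors carry distinct characters of $\hat A$ and are permuted transitively, so $V_p$ is irreducible. Its dual is $V_{\bar p}$. The $\hat A$-invariants in $V^a$ are spanned by the zero-sum tuples, which $F$ permutes. If there are any such tuples, their sum is invariant under the whole group. $\square$

### The main construction

Let $S$ satisfy (C1)–(C4). Let $I$ be its set of invertible particles and $J=P\setminus I$. Both sets are closed under antiparticles. The letter $\lambda$ always denotes a member of $\mathbb N^I$, and $h(a)$ is the number of legs of $a$ in $J$.

I use two facts. First, by repeated use of the definition,

$$a+\lambda+\bar\lambda\in S\ \Longrightarrow\ a\in S.\tag{1}$$

Second, no member of $S$ has $h=1$. For suppose $\lambda+p\in S$, and let $a+p+\bar p\in S$. Joining the latter with $\lambda+p$ and with $\bar\lambda+\bar p$ gives $a+\lambda+\bar\lambda\in S$. So $a\in S$, which shows that $p\in I$.

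**Proposition 8** *For every $k\ge0$ there is a homogeneous model such that*

1. *every member of $S$ is allowed;*
2. *$O_p$ is a single point for each $p\in I$;*
3. *every allowed reaction $w$ with $h(w)\le k$ belongs to $S$.*

**Proof.** The proof is by induction on $k$. By Lemmas 6 and 7, it suffices at each stage to find a model, not necessarily homogeneous, that satisfies 1 and 3 and has point masses for the particles in $I$.

*Base Case.* Let $D=\mathbb Z^P/\langle S\rangle$ and $\Lambda=\mathbb Z^I/\langle S\cap\mathbb N^I\rangle$, where brackets denote the generated subgroup. Let $\Lambda_0$ be the torsion subgroup of $\Lambda$, and choose a retraction $\rho:\Lambda\to\Lambda_0$. Define a model on $D\times\Lambda_0$ as follows. The first coordinate of $p$ is its class in $D$. The second coordinate is $\rho(p)$ if $p\in I$, and is uniformly distributed if $p\in J$.

Members of $S$ with $h=0$ are plainly allowed. For a member with $h\ge2$, choose the second coordinates of all but one of its legs in $J$ independently. The remaining one is determined by the requirement that the sum vanish, and it is uniform too. So all of $S$ is allowed.

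Now suppose that $\lambda$ is allowed. It vanishes in $D$, so it is neutral. By (C4), its class in $\Lambda$ is a torsion element. That class therefore equals $\rho(\lambda)=0$. Hence $\lambda+s=s'$ for some $s,s'\in S\cap\mathbb N^I$. Then $\lambda+s+\bar s=s'+\bar s\in S$, and (1) gives $\lambda\in S$.

*Inductive Step.* Let $k\ge1$, and take a homogeneous model $(B,F,O)$ for $k-1$. Let $c(\lambda)\in B$ be the sum of the points assigned to the legs of $\lambda$. This element is fixed by $F$, and $c(\bar\lambda)=-c(\lambda)$. I construct a model on $B\times\mathbb Z$ in seven steps.

**Step 1: Twists.** For $\sigma=\pm1$, write $\sigma p$ for $p$ or $\bar p$ respectively. Suppose that $p,q\in J$ and $\sigma p+\lambda+\bar q\in S$. Since this reaction is allowed, the map $y\mapsto\sigma y+c(\lambda)$ takes some point of $O_p$ into $O_q$. It commutes with $F$, so it is a bijection from $O_p$ to $O_q$. Call this bijection, together with its sign $\sigma$, a **twist** $\gamma$ from $p$ to $q$. It acts on $O_p\times\mathbb Z$ by $\gamma(y,z)=(\gamma y,\sigma z)$.

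There are finitely many twists. The identity is a twist, and negation is a twist from $q$ to $\bar q$. Twists compose by (C3), after conjugating the first reaction if the second sign is $-1$. The inverse of a twist is a twist. It is given by the conjugate reaction if $\sigma=1$, and by the same reaction if $\sigma=-1$.

A **state** is a pair $(q,y)$ with $q\in J$ and $y\in O_q$. Its negative is $(\bar q,-y)$. A list of states $(q_i,y_i)$ is **certified** if, for some $\lambda$,

$$\sum q_i+\lambda\in S\qquad\text{and}\qquad\sum y_i+c(\lambda)=0.$$

Conditions (C1)–(C3) give the following rules.

* **(a)** The empty list is certified, and so is a state together with its negative. Negatives and concatenations of certified lists are certified.
* **(b)** If one certified list contains a state and another contains its negative, then deleting these two entries and concatenating gives a certified list.
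* **(c)** If $\gamma$ is a twist from $p$ to $q$ with sign $\sigma$, then $\sigma(p,y)$ and $(q,\gamma y)$ can be substituted for each other in a certified list.

Rule (c) follows from (a) and (b), since the list consisting of $\sigma(p,y)$ and $-(q,\gamma y)$ is certified.

**Step 2: A forest.** Fix a finite generating set for $S$. Write the generators with $h\ge3$ as

$$v_j=\lambda_j+p_{j1}+\dots+p_{jl},\qquad p_{js}\in J,\quad l=l(j)\ge3.$$

Call a tuple $(y_s)\in\prod_sO_{p_{js}}$ **admissible** for $j$ if $\sum y_s+c(\lambda_j)=0$. Since $v_j$ is allowed and $F$ is transitive on each orbit, every point of $O_{p_{js}}$ occurs in slot $s$ of some admissible tuple.

I build a set $X$ of vertices in generations. Each vertex $x$ has a state $(t(x),\varphi(x))$, and $-x$ is given the negative state. A **socket** of $x$ is a triple $(\gamma,j,s)$, where $\gamma$ is a twist from $t(x)$ to $p_{js}$. Generation 0 contains one **root** $x^p$ for each $p\in J$, with $t(x^p)=p$ and any $\varphi(x^p)\in O_p$.

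For each vertex $x$ of generation $n$, and each socket $(\gamma,j,s)$ of $x$ that is not yet filled, create an **edge** of kind $j$ with **parent** $x$, as follows.

* Put $x_s=x$ and $\gamma_s=\gamma$.
* For each $i\ne s$, create a new vertex $x_i$ of generation $n+1$ with $t(x_i)=p_{ji}$, and let $\gamma_i$ be the identity.
* Choose the new values $\varphi(x_i)$ so that $(\gamma_i\varphi(x_i))_{i=1}^l$ is admissible.

For each $i$, this edge fills the socket $(\gamma_i,j,i)$ of $x_i$. Thus every socket is filled exactly once, and every generation is finite.

To an edge $e$ associate the formal sum $\beta_e=\sum_i\sigma(\gamma_i)x_i$. Let $R$ be the subgroup that these sums generate in the free abelian group on $X$.

*Claim: a list of signed vertices whose sum lies in $R$ is certified.*

By (a), we may assume that the list is reduced, that is, it does not contain both $x$ and $-x$. Write its sum as $\xi=\sum n_e\beta_e$, and use induction on $\sum|n_e|$. The empty list is certified. The list of each $\pm\beta_e$ is certified, by admissibility and rules (a) and (c).

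Choose an edge $e$ with $n_e\ne0$ whose parent has maximal generation. Let $\epsilon$ be the sign of $n_e$. By inductive hypothesis, the reduced list of $\xi-\epsilon\beta_e$ is certified. The new vertices of $e$ occur in no other edge with a nonzero coefficient. So when we add $\epsilon\beta_e$ back, nothing cancels at those vertices. At most one cancellation occurs, at the parent. Rule (a) or (b) then proves the claim.

**Step 3: Decaying charges.** I choose $\psi:X\to\mathbb R$, extended linearly to formal sums, such that

$$\ker\psi=R,\qquad 0<|\psi(x)|\le(2/3)^n\ \text{ for $x$ in generation }n.$$

Give the roots values in $(0,1)$. For an edge $e$ with parent $x=x_s$, choose the values of $l-2$ of its new vertices close to $-\sigma(\gamma_s)\psi(x)/(l-1)$. Let the equation $\psi(\beta_e)=0$ determine the last one. Since $l\ge3$, all the new values are nonzero and at most $\frac23|\psi(x)|$ in modulus if the choices are close enough.

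Each free choice ranges over an interval. So we can make all freely chosen values, including those of the roots, linearly independent over $\mathbb Q$. Modulo $R$, every formal sum is an integral combination of the vertices whose values were freely chosen. Hence $\ker\psi=R$.

There is a rational $\Delta>0$ with the following property.

> (∗) If a list of at most $k$ signed vertices begins with a root, and the $\psi$-value of its sum has modulus less than $\Delta$, then some sublist containing the first entry has its sum in $R$.

For otherwise there is a sequence of lists without such sublists whose $\psi$-values tend to 0. Pass to a subsequence of constant length in which each entry is either constant or eventually leaves every finite set. The first entry is constant, because there are finitely many roots. The $\psi$-values of the nonconstant entries tend to 0. So the constant entries have $\psi$-sum 0, and their sum lies in $R$. This is a contradiction.

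**Step 4: Truncation.** Choose $g\ge1$ with $(2/3)^g<\Delta/4k$. The **core** consists of the vertices of generations less than $g$. Retain only the edges whose parent is in the core. These edges fill all sockets of core vertices, and their other vertices lie in generation $g$.

The equations $\psi(\beta_e)=0$ for the retained edges form a finite rational linear system. So they have a rational solution $\psi'$, on generations $0,\dots,g$, that differs from $\psi$ by less than $\Delta/4k$ at each vertex. Choose a positive integer $H$ such that $z(x)=H\psi'(x)$ is always an integer and $L=H\Delta/2k$ is an integer. Then $|z(x)|\le L$ in generation $g$. Furthermore:

> (∗∗) Suppose that at most $k$ integers sum to zero. Suppose that the first is $z(x^p)$, and that each of the others is either given as $\pm z(x)$ for a core vertex $x$ or has modulus at most $L$. Then some sublist of the signed core vertices, containing the first entry, has its sum in $R$.

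Indeed, the $\psi'$-sum of those signed vertices has modulus at most $(k-1)L/H<\Delta/2$. So their $\psi$-sum has modulus less than $\Delta$, and (∗) applies.

**Step 5: The measures.** Write $[y,z]$ for the unit mass at $(y,z)$. For $q\in J$, let $W_q=O_q\times\{-L,\dots,L\}$. Let $\nu$ be the average of the unit mass at 0 and the uniform distribution on $\{-L,\dots,L\}$. Let $\nu_q$ be the product of the uniform distribution on $O_q$ with $\nu$.

Let $\tau_q$ be the sum of the unit masses at the points $\gamma(\varphi(x),z(x))$, over all core vertices $x$ and all twists $\gamma$ from $t(x)$ to $q$. Obtain $\theta_q$ from $\tau_q$ by replacing each summand $[y,z]$ with

$$[y,z]-[y,0]-\tfrac z2\big([y,1]-[y,-1]\big).$$

On each fibre $\{y\}\times\mathbb Z$, the signed measure $\theta_q$ has total mass zero and first moment zero. Outside $W_q$ it agrees with $\tau_q$. For a small rational $\varepsilon>0$, put

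$$\mu_q=\nu_q+\varepsilon\theta_q\quad(q\in J),\qquad\mu_p=[c(p),0]\quad(p\in I).$$

For small $\varepsilon$, each $\mu_q$ is a probability measure with support $W_q\cup\operatorname{supp}\tau_q$. A twist from $q$ to $q'$ carries $\tau_q$, $\theta_q$ and $\nu_q$ to $\tau_{q'}$, $\theta_{q'}$ and $\nu_{q'}$. So it carries $\mu_q$ to $\mu_{q'}$.

**Step 6: The model allows $S$.** It suffices to consider the generators. Those with $h=0$ are allowed as before, and none has $h=1$. One with $h=2$ has the form $p+\lambda+\bar q$ and defines a twist $\gamma$ from $p$ to $q$ with sign 1. Draw $\xi$ from $\mu_p$ and assign $-\gamma\xi$ to $\bar q$. This is a coupling.

Now fix a generator $v_j$, and write $p_s$ for $p_{js}$. A **solution** is a tuple of points $(y_s,z_s)$ such that $(y_s)$ is admissible and $\sum z_s=0$. Let $Y$ be the finite set of solutions with all $|z_s|\le L$. We need a probability measure on solutions with marginals $\mu_{p_s}$. It is assembled from three pieces.

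(i) *There is a probability measure $\omega$ on $Y$, positive at every point, with marginals $\nu_{p_s}$.*

For the $y$-coordinates, take the uniform distribution on admissible tuples. It is $F$-invariant, so it has uniform marginals.

Choose the $z$-coordinates independently of these. The uniform distribution on zero-sum tuples in $\{-L,\dots,L\}^l$ has the same symmetric marginal $\nu'$ in each slot. For small $\alpha>0$, the measure $\nu''=(\nu-\alpha\nu')/(1-\alpha)$ is a symmetric probability measure with mass at least $1/3$ at 0. There is a zero-sum coupling of $l$ copies of $\nu''$. If $l$ is even, fill the slots with pairs $(z,-z)$. If $l$ is odd, put 0 in a uniformly random slot and fill the other slots with such pairs, drawing $z$ from $\nu''$ with mass $1/l$ removed at 0 and renormalized. Mix this coupling with the uniform one, using weights $1-\alpha$ and $\alpha$.

(ii) Let $\kappa$ be the sum of the unit masses at the solutions $(\gamma_s(\varphi(x_s),z(x_s)))_s$ given by the retained edges of kind $j$. Let $\kappa_s$ be its marginal in slot $s$. Every socket of a core vertex is filled exactly once. So $\kappa_s$ is $\tau_{p_s}$ plus contributions from generation $g$, which lie in $W_{p_s}$. Hence $\theta_{p_s}-\kappa_s$ is supported in $W_{p_s}$.

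(iii) *There is a signed measure $\zeta$ on $Y$ with marginals $\theta_{p_s}-\kappa_s$.*

By linear duality it suffices to show the following. If functions $f_s:W_{p_s}\to\mathbb R$ satisfy $\sum_sf_s(y_s,z_s)=0$ on $Y$, then

$$\sum_s\int f_s\,d(\theta_{p_s}-\kappa_s)=0.\tag{2}$$

Fix an admissible tuple, three distinct slots $s,s',s''$, and an integer $z$ with $-L\le z<L$. Compare the two members of $Y$ whose integer coordinates in these slots are $(z+1,0,-z-1)$ and $(z,1,-z-1)$, with zeros elsewhere. We obtain

$$f_s(y_s,z+1)-f_s(y_s,z)=f_{s'}(y_{s'},1)-f_{s'}(y_{s'},0).$$

So each $f_s(y,\cdot)$ is affine, and the slopes agree across the slots of any admissible tuple. Extend each $f_s(y,\cdot)$ affinely to $\mathbb Z$. Then $\sum_sf_s$ vanishes on *all* solutions, so $\sum_s\int f_s\,d\kappa_s=0$. Also $\int f_s\,d\theta_{p_s}=0$, because $\theta_{p_s}$ has zero mass and zero first moment on each fibre. This proves (2).

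The measure $\omega+\varepsilon(\kappa+\zeta)$ now has marginals $\mu_{p_s}$. It is nonnegative for small $\varepsilon$, because $\kappa\ge0$ and $\omega$ is positive throughout $Y$. There are finitely many generators, so one $\varepsilon$ serves for all.

**Step 7: The model is correct for $h\le k$.** Suppose that $\mu$ allows $w$ and $h(w)\le k$. If $h(w)=0$, the old model allows $w$ too, so $w\in S$.

Otherwise write $w=\lambda'+q_1+\dots+q_n$, with $q_i\in J$ and $1\le n\le k$. The point $(\varphi(x^{q_1}),z(x^{q_1}))$ has positive mass under $\mu_{q_1}$. So a coupling for $w$ contains a zero-sum tuple whose entries $(y_i,z_i)$ for the $q_i$ begin with this point. Each other such entry either lies in $W_{q_i}$ or has the form $\gamma(\varphi(x),z(x))$ for a core vertex $x$.

By (∗∗), the claim in Step 2, and rule (c), there is a set $K$ of indices containing 1 such that the list $(q_i,y_i)_{i\in K}$ is certified. That is, for some $\lambda$,

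$$\sum_{i\in K}q_i+\lambda\in S,\qquad\sum_{i\in K}y_i+c(\lambda)=0.$$

Subtract the second relation from $\sum_iy_i+c(\lambda')=0$. The result shows that the old model allows

$$w'=\lambda'+\bar\lambda+\sum_{i\notin K}q_i .$$

Since $h(w')\le k-1$, we have $w'\in S$. By (C2), $w+\lambda+\bar\lambda\in S$. By (1), $w\in S$. This completes the induction. $\square$

### Proof of Theorem 1

Necessity was shown above. Let $S$ satisfy (C1)–(C4). Proposition 8 excludes reactions only up to a given value of $h$, whereas we must exclude all of $M\setminus S$ with one finite group.

Take one of the finitely many sets $w+U\subseteq M\setminus S$ from Lemma 6. Let $u\in S$ be the sum of the generators of $U$, and put

$$S_u=\{a\in\mathbb N^P:\ a+nu\in S\text{ for some }n\ge0\}.$$

Then $S\subseteq S_u\subseteq M$, so $S_u$ satisfies (C4). It clearly satisfies (C2) and (C3), and $w\notin S_u$.

If $p$ is a leg of $u$, then joining with $u$ along $p$ shows that

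$$b+p+\bar p\in S\ \Longrightarrow\ b+u\in S.\tag{3}$$

Suppose $a+nu\in S$. Conjugating and adding $nu$ gives $\bar a+n(u+\bar u)\in S$. Repeated use of (3) gives $\bar a+n|u|u\in S$. So $S_u$ satisfies (C1). By (3), every leg of $u$ is invertible in $S_u$. Every particle that is invertible in $S$ is also invertible in $S_u$.

Apply Proposition 8 to $S_u$ with $k=|w|$. We obtain a homogeneous model on a finitely generated abelian group $B$ that allows $S$ and does not allow $w$. The sums of orbit elements corresponding to the legs of $w$ form a finite subset of $B\setminus\{0\}$. Choose $m\ge1$ such that this set is disjoint from $mB$, and push the measures forward to the finite group $B/mB$.

The resulting model allows $S$ and has no zero-sum tuple for $w$. Every member of $U$ is allowed and consists of particles with point masses, so its legs sum to zero. Hence the model allows no member of $w+U$.

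Now take the product of these finitely many models, with product measures. It is a model on a finite abelian group $A$. It allows $S$, it allows no member of $M\setminus S$, and it has point masses for the particles invertible in $S$. Both parts of Lemma 7 turn it into a symmetry theory for $\hat A\wr\mathfrak S_N$. The content $S'$ of this theory satisfies $S'\cap M=S$, and the invertible particles of $S$ have one-dimensional representations.

Finally, choose an integral basis $\mathbf q_1,\dots,\mathbf q_r$ for the linear forms that vanish on $S$. Note that $\mathbf q_i(\bar p)=-\mathbf q_i(p)$. Let $\mathrm U(1)^r$ act on $V_p$ with the charges $\mathbf q_i(p)$. The content of the product group is $S'\cap M=S$. A non-invertible particle cannot have a one-dimensional representation. This proves Parts 1 and 2.

If a tree-closed set contains a positive multiple of every particle, then it satisfies (C4) and $r=0$. This proves Part 3. $\square$

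### Proof of Theorem 2

Write $T=T(E)$, and let $P_0$ be the set of particles $p$ such that the one-leg reaction $p$ belongs to $T$. Let $\|a\|$ be the number of legs of $a$ outside $P_0$. Put $m=k+2$ and

$$S=T\cup\{a:\|a\|\ge m\}.$$

This set agrees with $T$ on reactions with at most $k$ legs. It contains a positive multiple of every particle, and it satisfies (C1) and (C2).

For (C3), let $a+p$ and $b+\bar p$ belong to $S$. If both belong to $T$, so does $a+b$. Otherwise we may assume that $\|a+p\|\ge m$. If $p\in P_0$, then $\|a\|\ge m$ and we are done. If $p\notin P_0$, then $\|b\|\ge1$. For if $\|b\|=0$, then $b+\bar p\in T$, and removing the legs of $b$ by (C3) would give $\bar p\in T$ and hence $p\in P_0$. So $\|a+b\|\ge m$.

By Part 3 of Theorem 1, $S$ is the content of a theory with a finite group. For the last assertion, every content that includes $E$ is tree-closed and so includes $T$. A reaction $w\notin T$ is excluded by the theory just constructed for $k=|w|$. $\square$

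### Proof of Corollary 4

Let $S'$ be the content on $P'$, and let $S$ be its projection to $\mathbb N^P$. Conditions (C1)–(C3) pass to $S$. If $a$ is neutral for $S$, then some positive multiple of $a$ is the projection of an integral vector in the span of $S'$. By adding pairs of undetected particles we can make this vector nonnegative without changing its projection. By (C4) for $S'$, a positive multiple of it lies in $S'$. So $S$ satisfies (C4), and Theorem 1 applies. $\square$

### Proof of Corollary 5

Let $P$ be the basis, and let $S=\{a:e\prec\prod_xx^{a_x}\}$. Conditions (C1) and (C2) are immediate. For a product $f$ of basis elements, $e\prec fx$ if and only if $\bar x\prec f$. This gives (C3), as in Kaidi *et al.* ([2024]).

It remains to find a positive multiple of each $x$ in $S$; the argument is the standard one from Perron–Frobenius theory. Let $N_x(y,z)$ be the coefficient of $z$ in $xy$. Since $z\prec z\bar yy$, the matrix $\sum_xN_x$ has strictly positive entries. It commutes with each $N_x$. So its positive left and right Perron vectors $\mathbf u$ and $\mathbf v$ are eigenvectors of $N_x$, with a common eigenvalue $d>0$.

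The numbers $N_x(y,z)\mathbf v_z/(d\,\mathbf v_y)$ are the transition probabilities of a finite Markov chain. This chain has the strictly positive invariant measure $\mathbf u_y\mathbf v_y$, so every state is recurrent. Recurrence of $e$ means that $e\prec x^m$ for some $m\ge1$.

Part 3 of Theorem 1 now provides the group. The representations are pairwise inequivalent because $x+\bar y\in S$ only if $x=y$. $\square$

## References

Dong, J., Jeric, T., Kobayashi, T., Nishida, R. and Otsuka, H. [2026]: 'Discrete Gauging and Noninvertible Selection Rules', *Physical Review D*, **113**, 056028. arXiv:2507.02375.

Doplicher, S. and Roberts, J. E. [1989]: 'A New Duality Theory for Compact Groups', *Inventiones Mathematicae*, **98**, pp. 157–218.

Kaidi, J., Tachikawa, Y. and Zhang, H. Y. [2024]: 'On a Class of Selection Rules without Group Actions in Field Theory and String Theory', *SciPost Physics*, **17**, 169. arXiv:2402.00105.

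Ohki, H. and Uemura, S. [2026]: 'Non-invertible Selection Rules from Generalized Discrete Gauging of Finite Non-Abelian Symmetries', arXiv:2609.11895.

Schulte, O. [2000]: 'Inferring Conservation Laws in Particle Physics: A Case Study in the Problem of Induction', *The British Journal for the Philosophy of Science*, **51**, pp. 771–806.

Schulte, O. [2009]: 'Simultaneous Discovery of Conservation Laws and Hidden Particles with Smith Matrix Decomposition', *Proceedings of the 21st International Joint Conference on Artificial Intelligence*.

Suzuki, M. and Xu, L.-X. [2025]: 'Phenomenological Implications of a Class of Non-invertible Selection Rules', arXiv:2503.19964.

Valdés-Pérez, R. and Erdmann, M. [1994]: 'Systematic Induction and Parsimony of Phenomenological Conservation Laws', *Computer Physics Communications*, **83**, pp. 171–180.

Wang, B. and Wang, R. [2016]: 'Joint Mixability', *Mathematics of Operations Research*, **41**, pp. 808–826.

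Xu, L.-X. [2026]: 'A General Prescription for Spurion Analysis of Non-Invertible Selection Rules', arXiv:2604.09345.
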